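# Quantized Momentum Thresholds for the Gaussian Limit of Constant-step SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

At a small learning rate $\gamma$ and fixed momentum $\beta$, the stationary law of stochastic gradient descent with momentum (SGDM) is nearly Gaussian. We ask how much momentum a *given* problem can take before the Gaussian predicted by its quadratic approximation becomes wrong. The answer is arithmetic. For almost every Hessian, the prediction holds for all smooth losses along $\gamma=(1-\beta)^a$, for every $1<a<2$. For each Hessian and nondegenerate noise covariance, the exact threshold over smooth losses is $\gamma\asymp(1-\beta)^{m/(m-1)}$, where $m$ is read off from integer relations among the square roots of the Hessian eigenvalues. In dimension two we find the threshold of every individual smooth loss. Its exponent is one of $3/2,4/3,5/4,\ldots$ or $1$, and all these values occur. The proofs rest on an information inequality that reduces the central limit theorem to the convergence of one second moment. They need neither contraction nor a noise density.

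## 1 Introduction

Constant-step stochastic gradient methods keep fluctuating around the minimizer. For small steps these fluctuations are usually described by replacing the loss with its quadratic approximation, which gives a Gaussian law (Pflug, 1986; Chen et al., 2022). Lee, Zummo and Wu (2026) justify this description for SGDM at each fixed $\beta$. Their contraction conditions require $\gamma=O((1-\beta)^2)$, and they leave the joint limit $\gamma\to0$, $\beta\to1$ open.

SGDM stays near the minimizer in a much larger range, namely whenever $\gamma=o(1-\beta)$. When $\gamma\gg(1-\beta)^2$, each eigendirection of the Hessian is a lightly damped oscillator. A Taylor term of degree $l$ is weak, but it acts for about $1/(1-\beta)$ steps, and its accumulated effect has size $(\gamma^{l-1}/(1-\beta)^l)^{1/2}$. As the momentum grows, arbitrarily many such terms become large, and the usual linearization argument is no longer available. Which problems nevertheless keep their Gaussian law, and up to what momentum?

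We show that this is decided by whether the nonlinear terms can move energy between directions with different noise levels. An entropy argument first reduces the limit theorem to the mean of a single quadratic form. A normal-form analysis then determines when that mean is preserved.

### 1.1 Related work

The closest result is Theorem 5.1 of Lee et al. (2026), for fixed $\beta$. Gadat et al. (2018), Barakat et al. (2021) and Li et al. (2023) prove momentum CLTs with decreasing steps, the last also with vanishing damping. Gitman et al. (2019) compute stationary covariances for quadratics, and Suvorikova et al. (2026) study Gaussian approximation of averaged momentum methods. For ordinary SGD, Wang et al. (2026) give quantitative Gaussian approximations, and Zhang et al. (2026) obtain non-Gaussian limits at flat minima. Our minima are nondegenerate.

For stochastic differential equations, Kuksin (2013), Dymov (2016) and Huang and Kuksin (2022, Theorem 5.5) derive effective equations for oscillators whose nonlinearity is as weak as the friction. The critical law in Theorem 4.2(iii) is of this type. Our Gaussian limits allow the nonlinearity to be larger than the friction by any fixed power of the amplitude.

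Several ingredients have precedents.

- Maclaurin et al. (2015) observed that momentum discards $\log(1/\beta)$ units of information per coordinate and step.
- Bedrossian et al. (2022, Proposition 1.4) equate Fisher information with volume contraction for diffusions. Our inequality is a discrete-time relative of that identity and of the positivity of entropy production (Eckmann et al., 1999).
- Our Lyapunov function comes from Ghadimi et al. (2015) and Sebbouh et al. (2021).
- Theorem 4.3 uses local resonant normal forms, as in Nekhoroshev (1977), and functions flattened across resonances, as in De Roeck and Huveneers (2015).

### 1.2 Contributions

We develop the stationary limit theory of SGDM for $(1-\beta)^2\ll\gamma\ll1-\beta$, with state-dependent and possibly discrete noise of finite variance.

(i) We bound the relative entropy of every limit law by the excess of one second moment. The Gaussian limit therefore holds exactly when that moment has the right limit (Theorem 3.1).

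(ii) We find the sharp threshold for every Hessian and noise covariance, in every dimension (Theorem 4.1). We give criteria for individual losses (Theorems 4.2 and 4.3), which classify all smooth losses in dimension two (Corollary 4.1).

(iii) We show that the Gaussian limit holds throughout this range for all $C^2$ losses with a given Hessian if and only if the noise has the same variance in all its eigendirections (Corollary 3.1 and Theorem 5.1).

### 1.3 Notations

Euclidean norms are written $|\cdot|$, the $\ell^1$ norm is $|\cdot|_1$, and $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. The arrow $\Rightarrow$ denotes weak convergence and $\mathrm{KL}$ denotes relative entropy. A loss is *smooth* if it is $C^\infty$ near its minimizer. For functions of $(q,p)\in\mathbb R^{2d}$, the Poisson bracket and the Hamiltonian vector field are defined by
$$\{f,H\}=\nabla_qf\cdot\nabla_pH-\nabla_pf\cdot\nabla_qH=X_H\cdot\nabla f .$$

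## 2 Momentum as a system of oscillators

Let $(x_n)$ be i.i.d. innovations and let $g(\theta,x)$ be a jointly measurable stochastic gradient of a loss $F$ on $\mathbb R^d$. SGDM is the recursion
$$y_n=\beta y_{n-1}-\gamma g(\theta_{n-1},x_n),\qquad \theta_n=\theta_{n-1}+y_n. \tag{2.1}$$
Write $Z_n=(\theta_n,y_n)=\Phi_{x_n}(Z_{n-1})$, $\delta=1-\beta$ and $\eta=\gamma/\delta$. We place the minimizer at $0$ and take $F(0)=0$. The following conditions are in force throughout.

**Assumption 2.1.**

- (A1) $F$ is $\mu$-strongly convex with gradient $G$, and is $C^2$ near $0$. We write $A=\nabla^2F(0)$.
- (A2) $\mathbb Eg(\theta,x_1)=G(\theta)$ for all $\theta$.
- (A3) $\|g(\theta,x_1)-g(\theta',x_1)\|_2\le L|\theta-\theta'|$ for all $\theta,\theta'$.
- (A4) $S=\operatorname{Cov}g(0,x_1)$ is finite and positive definite.

We do not assume that the invariant law is unique. We work with the laws reached from a random initialization.

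**Definition 2.1 (Regular invariant law).** An invariant law of (2.1) is *regular* if it is a weak limit point of $N^{-1}\sum_{n<N}\operatorname{Law}(Z_n)$, for some $Z_0$ that is independent of the innovations and has a bounded density of compact support.

Regular laws exist for every $\beta\in(0,1)$ once $\eta\le\mu/(2L^2)$ (Lemma A.1). A unique invariant law is therefore regular. For example, additive noise with a positive density gives uniqueness, because the two-step transition density is positive.

**Definition 2.2 (Schedules).** A sequence of tunings $(\gamma,\beta)$ is *high-momentum* if $\eta\to0$ and $\gamma/\delta^2\to\infty$. It is *polynomial* if, in addition, $\gamma\le\delta^a$ eventually for some $a>1$.

For $l\ge3$, put
$$\rho_l=(\gamma^{l-1}/\delta^l)^{1/2}.$$
Thus $\rho_l\to0$ means $\gamma=o((1-\beta)^{l/(l-1)})$. Along a polynomial sequence this holds for all large $l$.

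Choose orthonormal coordinates in which $A=\operatorname{diag}(\lambda_i)$, and in which $S_{ij}=0$ whenever $i\ne j$ and $\lambda_i=\lambda_j$. Define
$$\omega_i=\sqrt{\lambda_i},\qquad \tau_i=\frac{S_{ii}}{2\omega_i},\qquad \bar\Gamma=\operatorname{diag}\Big(\frac{S_{ii}}{2\lambda_i}\Big).$$
The matrix $\bar\Gamma$ is the diagonal part of the fixed-momentum covariance $\Gamma$, which solves $A\Gamma+\Gamma A=S$.

For each tuning, let $(\theta,y)$ have any regular invariant law, and set $q=\theta/\sqrt\eta$ and $p=y/\sqrt{\eta\gamma}$. We study the property
$$\theta/\sqrt\eta\ \Rightarrow\ N(0,\bar\Gamma). \tag{G}$$
For quadratic $F$ it holds along every high-momentum sequence (Appendix A.3). It is thus the prediction of the quadratic approximation.

The oscillator coordinates and their *actions* are
$$z_i=\Big(\sqrt{\omega_i}\,q_i,\frac{p_i}{\sqrt{\omega_i}}\Big)\in\mathbb R^2,\qquad \zeta_i=\frac{\omega_iq_i+\mathrm ip_i}{\sqrt{2\omega_i}},\qquad I_i=|\zeta_i|^2=\frac{|z_i|^2}2 .$$
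The quadratic energy is $H_0=\omega\cdot I$. Its flow $U_t$ rotates $z_i$ at angular speed $\omega_i$. Let
$$T=\operatorname{diag}(\tau_1,\tau_1,\ldots,\tau_d,\tau_d),\qquad K=\sum_iI_i/\tau_i,$$
and let $\nu_0=N(0,T)$ in the $z$ coordinates. This law has density proportional to $e^{-K}$, and its $q$-marginal is $N(0,\bar\Gamma)$. A *limit law* is a weak subsequential limit of the laws of $z$.

## 3 A second-moment criterion

Each step of SGDM multiplies volume by exactly $\beta^d$, whatever the loss. This limits how concentrated a regular invariant law can be.

**Theorem 3.1 (Second-moment criterion).** Along any high-momentum sequence, the variables $|z|^2$ are uniformly integrable and $\mathbb EF(\theta)/\eta\to\operatorname{tr}S/4$. Every limit law $\nu$ has a density and satisfies
$$\int q^\top Aq\,d\nu=\frac{\operatorname{tr}S}2,\qquad \mathrm{KL}(\nu\,\|\,\nu_0)\le\int q^\top\bar\Gamma^{-1}q\,d\nu-d. \tag{3.1}$$
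Consequently, the following are equivalent: property (G), the joint limit $z\Rightarrow\nu_0$, and $\mathbb E[q^\top\bar\Gamma^{-1}q]\to d$.

The quadratic approximation thus always predicts the mean excess loss correctly. If it predicts the law incorrectly, then it strictly underestimates the mean of the Wald statistic $q^\top\bar\Gamma^{-1}q$.

If $S_{11}=\cdots=S_{dd}$, then $\bar\Gamma^{-1}=2A/S_{11}$, and the first identity in (3.1) makes the entropy bound zero.

**Corollary 3.1 (Equal noise levels).** If $S_{11}=\cdots=S_{dd}$, then (G) holds along every high-momentum sequence.

The criterion also locates the stationary mean, which is the center of the averaging limits in Lee et al. (2026). If $F$ is smooth and (G) holds, then expanding $\mathbb EG(\theta)=0$ and using uniform integrability gives
$$\mathbb E\theta=-\frac\eta2A^{-1}\sum_i\bar\Gamma_{ii}\,\partial_i^2G(0)+o(\eta).$$
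This is the SGD bias formula of Dieuleveut et al. (2020), with $\bar\Gamma$ in place of $\Gamma$.

## 4 Resonance thresholds

### 4.1 The threshold of a Hessian

Let $\Lambda=\{k\in\mathbb Z^d:k\cdot\omega=0\}$. Its nonzero elements are called *resonances*. A resonance is *unbalanced* if
$$\sum_i k_i\,\frac{\omega_i}{S_{ii}}\ne0 .$$
The *order* of a resonance is $|k|_1$, except that we assign order $4$ when $|k|_1=2$, which is the case of a repeated eigenvalue. Let $m(A,S)\in\{3,4,\ldots,\infty\}$ be the least order of an unbalanced resonance.

**Theorem 4.1 (Sharp threshold for each Hessian).** Write $m=m(A,S)$.

(i) Let $F$ be smooth. If $m<\infty$, then (G) holds along every high-momentum sequence with
$$\gamma=o\big((1-\beta)^{m/(m-1)}\big). \tag{4.1}$$
If $m=\infty$, then (G) holds along every polynomial sequence.

(ii) If $m<\infty$, there is a smooth loss with Hessian $A$ for which (G) fails along every high-momentum sequence that violates (4.1). This holds for every stochastic gradient of that loss satisfying Assumption 2.1 with covariance $S$.

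For Lebesgue-almost every $A$ we have $\Lambda=\{0\}$. The Gaussian limit then holds along $\gamma=(1-\beta)^a$ with $a$ arbitrarily close to $1$, whatever the higher derivatives of the loss. At $a=1$ the normalized learning rate $\eta$ no longer tends to zero.

### 4.2 The threshold of a loss

Let $F$ be smooth and let $H(q,p)=|p|^2/2+F(q)$. We use the Birkhoff–Gustavson normal form (Gustavson, 1966; Arnold et al., 2006, Chapter 8). It provides real homogeneous polynomials $N_3,N_4,\ldots$, where $N_l$ has degree $l$ and $\{N_l,H_0\}=0$, with the following property. For every $M\ge2$ there is a smooth local symplectic map $\Psi(z)=z+O(|z|^2)$ such that
$$H\circ\Psi=H_0+N_3+\cdots+N_M+O(|z|^{M+1}). \tag{4.2}$$
If the first nonquadratic Taylor term $P$ of $F$ has degree $l$, one may take the earlier $N$'s to be zero and $N_l$ to be the time average of $P\circ U_t$.

Fix a normal form. Call a polynomial *inert* if it is a polynomial in the quantities $c\cdot I$ with $c\perp\Lambda$. Let $r\in\{3,4,\ldots,\infty\}$ be the first degree at which $N_r$ is not inert.

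**Theorem 4.2 (The first active term).** Let $F$ be smooth, and consider a high-momentum sequence.

(i) Property (G) holds if $r<\infty$ and $\rho_r\to0$. It also holds if $r=\infty$ and the sequence is polynomial.

(ii) Suppose that $r<\infty$ and $\{N_r,K\}\not\equiv0$. Then (G) holds if and only if $\rho_r\to0$.

(iii) In the setting of (ii), if $\rho_r\to\rho\in(0,\infty)$, then $z$ converges in law to the unique invariant law of
$$dz=\big(\rho X_{N_r}(z)-z/2\big)\,dt+T^{1/2}\,dB, \tag{4.3}$$
where $B$ is standard Brownian motion in $\mathbb R^{2d}$. This law is not Gaussian.

The first active term can also protect the Gaussian limit. If it depends only on the actions, it makes the frequencies vary with amplitude, which detunes the later resonances.

**Definition 4.1 (Twist).** A polynomial $N(I)$ *twists* if, for each resonance $k$, the zeros of $k\cdot\nabla N$ in $(0,\infty)^d$ lie in a finite family of linear hyperplanes, none of which contains $k$. The families of nonparallel resonances must have no hyperplane in common.

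**Theorem 4.3 (Twist restores the Gaussian limit).** Let $F$ be smooth with $r<\infty$. If $N_r$ depends only on the actions and twists, then (G) holds along every polynomial sequence.

For example, suppose there is no resonance with $|k|_1\le4$. Then $N_3=0$ and $N_4=I^\top QI/2$ for a symmetric matrix $Q$. This polynomial twists if $Q$ is invertible and $k^\top Qk\ne0$ for every resonance $k$.

In the plane, the two mechanisms exhaust all possibilities.

**Corollary 4.1 (Classification in dimension two).** Let $d=2$ and let $F$ be smooth. If $r<\infty$ and $\{N_r,K\}\not\equiv0$, then (G) holds along a high-momentum sequence exactly when $\gamma=o((1-\beta)^{r/(r-1)})$. In every other case, (G) holds along all polynomial sequences.

In particular, each loss and noise covariance has an exponent
$$a^\star\in\{3/2,\ 4/3,\ 5/4,\ \ldots\}\cup\{1\}$$
such that, for $1<a<2$, property (G) holds along $\gamma=(1-\beta)^a$ if and only if $a>a^\star$.

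## 5 Beyond polynomial schedules

Corollary 3.1 puts no limit on how fast $\beta$ approaches one. The next theorem shows that its hypothesis is necessary. It also shows that the word "polynomial" cannot be removed from Theorem 4.1(i).

**Theorem 5.1 (Failure of uniformity in momentum).** Let the noise be additive Gaussian with covariance $S$, and suppose that $S_{11}\ne S_{22}$.

(i) For every $A$, in the coordinates of Section 2, there is a $C^2$ loss with Hessian $A$ for which (G) fails along some high-momentum sequence.

(ii) For $d=2$ there is a smooth loss with $\Lambda=\{0\}$ for which (G) fails along some high-momentum sequence.

The reason is that a resonance of high order needs more momentum to act, but its eventual effect does not shrink with the order (Lemma C.1).

## 6 Examples

Let $d=2$, $S_{11}\ne S_{22}$, and $\gamma=(1-\beta)^a$ with $1<a<2$. The table specifies the loss near $0$. The coefficients $b,b'$ are nonzero, and $n$ is an integer.

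| Loss near the minimizer | (G) holds exactly for |
|---|---|
| $\frac12(\theta_1^2+2\theta_2^2)$ plus any smooth higher-order terms | all $a$ |
| $\frac12(\theta_1^2+n^2\theta_2^2)+b\,\theta_1^n\theta_2$, with $n\ge2$ | $a>1+1/n$ |
| $\frac12(\theta_1^2+n^2\theta_2^2)+b\,\theta_1^n\theta_2+b'\theta_1^4$, with $n\ge4$ | all $a$ |

The first row has $\Lambda=\{0\}$. In the second, $r=n+1$ and $N_r$ is a nonzero multiple of $\operatorname{Re}(\zeta_1^n\bar\zeta_2)$. Every exponent in Corollary 4.1 therefore occurs. In the third, $N_4=\frac32b'I_1^2$, which twists. Thus an arbitrarily small quartic term restores the Gaussian limit.

When a limit law differs from $\nu_0$ in these examples, (3.1) also gives the direction of the error. The coordinate with the smaller $S_{ii}$ has more variance than predicted, and the other has less.

## 7 Conclusion

For most Hessians, the Gaussian description of stationary SGDM extends far beyond the known contraction range. Its failures are governed by integer relations among the oscillation frequencies, and a single second moment detects them.

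The results concern regular invariant laws and give no burn-in time from a deterministic start. The classification by Hessian holds in every dimension, but the classification by individual loss is complete only in dimension two. We have not determined whether twist also protects the Gaussian limit along nonpolynomial schedules.

## References

Arnold, V. I., Kozlov, V. V. and Neishtadt, A. I. (2006). *Mathematical Aspects of Classical and Celestial Mechanics*, 3rd ed. Springer.

Barakat, A., Bianchi, P., Hachem, W. and Schechtman, S. (2021). Stochastic optimization with momentum: convergence, fluctuations, and traps avoidance. *Electron. J. Stat.* 15.

Bedrossian, J., Blumenthal, A. and Punshon-Smith, S. (2022). A regularity method for lower bounds on the Lyapunov exponent for stochastic differential equations. *Invent. Math.* 227.

Chen, Z., Mou, S. and Maguluri, S. T. (2022). Stationary behavior of constant stepsize SGD type algorithms: an asymptotic characterization. *Proc. ACM Meas. Anal. Comput. Syst.* 6.

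De Roeck, W. and Huveneers, F. (2015). Asymptotic localization of energy in nondisordered oscillator chains. *Comm. Pure Appl. Math.* 68.

Dieuleveut, A., Durmus, A. and Bach, F. (2020). Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.* 48.

Dymov, A. (2016). Nonequilibrium statistical mechanics of weakly stochastically perturbed system of oscillators. *Ann. Henri Poincaré* 17. arXiv:1501.04238.

Eckmann, J.-P., Pillet, C.-A. and Rey-Bellet, L. (1999). Entropy production in nonlinear, thermally driven Hamiltonian systems. *J. Stat. Phys.* 95.

Ethier, S. N. and Kurtz, T. G. (1986). *Markov Processes: Characterization and Convergence*. Wiley.

Gadat, S., Panloup, F. and Saadane, S. (2018). Stochastic heavy ball. *Electron. J. Stat.* 12.

Ghadimi, E., Feyzmahdavian, H. R. and Johansson, M. (2015). Global convergence of the heavy-ball method for convex optimization. *European Control Conference*.

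Gitman, I., Lang, H., Zhang, P. and Xiao, L. (2019). Understanding the role of momentum in stochastic gradient methods. *NeurIPS*.

Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* 97.

Gustavson, F. G. (1966). On constructing formal integrals of a Hamiltonian system near an equilibrium point. *Astron. J.* 71.

Huang, G. and Kuksin, S. (2022). Averaging and mixing for stochastic perturbations of linear conservative systems. arXiv:2206.00605.

Kuksin, S. B. (2013). Weakly nonlinear stochastic CGL equations. *Ann. Inst. H. Poincaré Probab. Statist.* 49. arXiv:1106.1158.

Lee, Y., Zummo, J. and Wu, W. B. (2026). A nonlinear time-series theory for constant-step SGD with momentum. arXiv:2610.16034.

Li, T., Xiao, T. and Yang, G. (2023). Revisiting the central limit theorems for the SGD-type methods. Preprint.

Maclaurin, D., Duvenaud, D. and Adams, R. P. (2015). Gradient-based hyperparameter optimization through reversible learning. *ICML*.

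Nekhoroshev, N. N. (1977). An exponential estimate of the time of stability of nearly-integrable Hamiltonian systems. *Russian Math. Surveys* 32.

Pflug, G. C. (1986). Stochastic minimization with constant step-size: asymptotic laws. *SIAM J. Control Optim.* 24.

Sebbouh, O., Gower, R. M. and Defazio, A. (2021). Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. *COLT*.

Suvorikova, A., Dvinskikh, D., Dorn, Y. and Gasnikov, A. (2026). When momentum helps Polyak–Ruppert averaging. arXiv:2610.27990.

Wang, Z., Wang, Y., Narang, I., Wang, F., Wang, Y. and Maguluri, S. T. (2026). Constant-stepsize stochastic approximation: finite-time convergence, Gaussian approximation, and tail bounds. arXiv:2602.13960.

Zhang, J., Mao, C. and Mukherjee, D. (2026). Scaling limits of constant-stepsize SGD at flat minima. arXiv:2607.16384.

# Appendix

## A Proofs for the second-moment criterion

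### A.1 Moment and information bounds

**Lemma A.1.** Let $0<\beta<1$ and $\eta\le\mu/(2L^2)$. Then regular invariant laws exist. If $Z=(\theta,y)$ has such a law and $x$ is an independent innovation, then
$$\mathbb E|\theta|^2\le\frac{2\eta\operatorname{tr}S}\mu,\qquad \mathbb E\langle\theta,G(\theta)\rangle\le\frac\eta2\mathbb E|g(\theta,x)|^2,\qquad(1-\beta^2)\mathbb E|y|^2\le\gamma^2\mathbb E|g(\theta,x)|^2. \tag{A.1}$$
Moreover, for every bounded measurable $\xi$ and every $\phi\in C_c^\infty$, both with values in $\mathbb R^{2d}$,
$$\mathbb E\big[\xi(x)\cdot\phi(\Phi_x(Z))\big]\le d\log(1/\beta)+\mathbb E\big[e^{\xi(x)\cdot\phi(Z)}-1\big]. \tag{A.2}$$

*Proof. 1. Moments.* Start the chain as in Definition 2.1. Put $\theta_{-1}=\theta_0-y_0$ and $u_n=\theta_n+\beta y_n/\delta$, so that $u_{n+1}=u_n-\eta g(\theta_n,x_{n+1})$. Let
$$V_n=|u_n|^2+\frac{2\eta\beta}\delta F(\theta_{n-1}).$$
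Convexity gives
$$F(\theta_n)-F(\theta_{n-1})\le\langle y_n,G(\theta_n)\rangle. \tag{A.3}$$
Hence
$$\begin{aligned}\mathbb E[V_{n+1}-V_n\mid Z_n]&\le-2\eta\langle\theta_n,G(\theta_n)\rangle+\eta^2\,\mathbb E[|g(\theta_n,x_{n+1})|^2\mid Z_n]\\&\le-\eta\mu|\theta_n|^2+2\eta^2\operatorname{tr}S.\end{aligned} \tag{A.4}$$
Summing gives $N^{-1}\sum_{n<N}\mathbb E|\theta_n|^2\le2\eta\operatorname{tr}S/\mu+O(1/N)$. Since $y_n=\theta_n-\theta_{n-1}$, the averaged laws are tight and $\mathbb E|Z_N|^2=O(N)$. The chain is Feller by (A3). Every limit point is therefore invariant and satisfies the first bound in (A.1).

In stationarity $V_n$ is integrable, so the first line of (A.4) gives the second bound. Also $\mathbb E\langle y,G(\theta)\rangle\ge0$ by (A.3). Squaring the momentum recursion then gives the third.

*2. Information.* The map $\Phi_x$ is the composition of $(\theta,y)\mapsto(\theta,\beta y-\gamma g(\theta,x))$ with a shear. It is a measurable bijection that multiplies Lebesgue measure by $\beta^d$. Thus each $Z_n$ has a bounded density and a finite differential entropy $\mathsf h(Z_n)$. The mutual information between $x_{n+1}$ and $Z_{n+1}$ is
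$$J_n=\mathsf h(Z_{n+1})-\mathsf h(Z_{n+1}\mid x_{n+1})=\mathsf h(Z_{n+1})-\mathsf h(Z_n)+d\log(1/\beta).$$
The second-moment bound gives $\mathsf h(Z_N)\le O(\log N)$. Hence $\limsup_N N^{-1}\sum_{n<N}J_n\le d\log(1/\beta)$.

The entropy inequality $\int f\,dP\le\mathrm{KL}(P\|P')+\int(e^f-1)\,dP'$ gives
$$\mathbb E\big[\xi(x_{n+1})\cdot\phi(Z_{n+1})\big]\le J_n+\mathbb E\big[e^{\xi(x)\cdot\phi(Z_{n+1})}-1\big].$$
The two expectations are integrals of bounded continuous functions against the laws of $Z_n$ and $Z_{n+1}$, respectively. Averaging over $n<N$ and passing to the limit proves (A.2). ∎

### A.2 Identities for limit laws

Fix a high-momentum sequence and put
$$s=\sqrt\eta,\qquad h=\sqrt\gamma=s\sqrt\delta,\qquad\epsilon=\delta/h.$$
Then $s,\epsilon,\delta\to0$, $h^2=o(\delta)$, and $\rho_l=s^{l-2}/\epsilon$. Let
$$G_s(q)=G(sq)/s,\qquad H_s=|p|^2/2+F(sq)/s^2.$$
We have $|G_s(q)|\le L|q|$, and $H_s\to H_0$ in $C^2$ on compact sets. One step of SGDM reads
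$$p'=p-\delta p-hG_s(q)-\sqrt\delta\,\big(g(\theta,x)-G(\theta)\big),\qquad q'=q+hp'.$$

By (A.1), $\|z\|_2$ is bounded and $\|g(\theta,x)-G(\theta)-g(0,x)\|_2=O(s)$. Let $e$ be the vector $(q,p)=(0,-g(0,x))$ written in the $z$ coordinates. Let $\Pi$ be the projection onto the momentum coordinates. The increment $\Delta=z'-z$ satisfies
$$\Delta=\sqrt\delta\,e+o_{L^2}(\sqrt\delta),\qquad\mathbb E[\Delta\mid z]=hX_{H_s}(z)-\delta\,\Pi z+o_{L^2}(\delta). \tag{A.5}$$
With $\mathsf S=\operatorname{Cov}(e)$, define
$$\mathcal Df=\tfrac12\operatorname{tr}(\mathsf S\nabla^2f)-\Pi z\cdot\nabla f,\qquad\mathcal Lf=\tfrac12\operatorname{tr}(T\nabla^2f)-\tfrac12z\cdot\nabla f.$$
The operator $\mathcal L$ is the Ornstein–Uhlenbeck generator with reversible law $\nu_0$.

The time averages of $U_t\Pi U_t^\top$ and $U_t\mathsf SU_t^\top$ are $\frac12\mathrm{Id}$ and $T$. Indeed, cross terms with distinct frequencies average to zero, and those with equal frequencies vanish by the choice of basis.

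From now on we pass to a subsequence along which $z\Rightarrow\nu$. We call $f$ *invariant* if $f\circ U_t=f$ for all $t$.

**Lemma A.2.**

(i) The law $\nu$ is preserved by $U_t$.

(ii) Let $f_s\to f$ in $C^2$, with supports in a common compact set, and let $f$ be invariant. Then
$$\epsilon^{-1}\mathbb E\{f_s,H_s\}(z)\to-\int\mathcal Lf\,d\nu.$$

(iii) Let $c\in(0,\infty)^d$. If $\int\mathcal L[\chi(c\cdot I)]\,d\nu=0$ for all $\chi\in C_c^\infty(\mathbb R)$, then $\int c\cdot I\,d\nu=c\cdot\tau$.

*Proof.* First let $f_s\to f$ as in (ii), without assuming invariance. The Hessians $\nabla^2f_s$ have a common bounded modulus of continuity $w$. The second-order Taylor remainder of $f_s(z+\Delta)$ is therefore at most $|\Delta|^2w(|\Delta|)$. By (A.5), $|\Delta|^2/\delta$ is uniformly integrable, so this remainder has mean $o(\delta)$. Stationarity gives
$$0=h\,\mathbb E\{f_s,H_s\}(z)+\delta\,\mathbb E\mathcal Df_s(z)+o(\delta). \tag{A.6}$$

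Take $f_s=f$ and divide by $h$. This gives $\int\{f,H_0\}\,d\nu=0$. Applying it to $f\circ U_t$ proves (i).

If $f$ is invariant, then by (i) the integral $\int\mathcal Df\,d\nu$ is unchanged when $\Pi$ and $\mathsf S$ are conjugated by $U_t$. Averaging over $t$ shows that it equals $\int\mathcal Lf\,d\nu$. Dividing (A.6) by $\delta$ proves (ii).

For (iii), compute
$$\mathcal L[\chi(c\cdot I)]=\chi'(c\cdot I)\,c\cdot(\tau-I)+\chi''(c\cdot I)\sum_ic_i^2\tau_iI_i.$$
Use the functions $n\chi(\cdot/n)$ with $\chi'(0)=1$, and let $n\to\infty$. Dominated convergence applies because $\nu$ has a finite second moment. ∎

### A.3 Proof of Theorem 3.1

*1. Energy and uniform integrability.* Apply Lemma A.2(ii) to $f_s=\chi(H_s)$, whose bracket with $H_s$ vanishes. Part (iii) gives $\int H_0\,d\nu=\operatorname{tr}S/2$. By part (i),
$$\lambda_i\int q_i^2\,d\nu=\int p_i^2\,d\nu=\omega_i\int I_i\,d\nu.$$
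Hence
$$\int q^\top Aq\,d\nu=\int|p|^2d\nu=\frac{\operatorname{tr}S}2,\qquad\int K\,d\nu=\int q^\top\bar\Gamma^{-1}q\,d\nu. \tag{A.7}$$

The nonnegative variables $\langle q,G_s(q)\rangle$ and $|p|^2$ converge in law to $q^\top Aq$ and $|p|^2$ under $\nu$. By (A.1), their means have upper limit at most $\operatorname{tr}S/2$. In view of (A.7), they are uniformly integrable. Since $\langle q,G_s(q)\rangle\ge\mu|q|^2$, so is $|z|^2$.

Every subsequence has a further subsequence of this kind, so uniform integrability holds along the whole sequence. The bound $F(\theta)\le L|\theta|^2/2$ now gives the limit of $\mathbb EF(\theta)/\eta$.

*2. Fisher information.* Let $\xi$ be bounded and centered. Apply (A.2) in the $z$ coordinates, with $\sqrt\delta\,\xi$ in place of $\xi$. Since $\mathbb E[\xi\cdot\phi(z)]=0$, (A.5) shows that the left side is
$$\delta\,\mathbb E[\xi^\top D\phi(z)e]+o(\delta).$$
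The right side is $\delta d+\frac\delta2\mathbb E(\xi\cdot\phi(z))^2+o(\delta)$. Divide by $\delta$, pass to the limit, and then let $\xi\to e$ in $L^2$. We obtain
$$\int\Big(\operatorname{tr}(\mathsf S\,D\phi)-\tfrac12\phi^\top\mathsf S\phi\Big)d\nu\le d .$$

Replacing $\phi$ by $U_t^\top\phi\circ U_t$ replaces $\mathsf S$ by $U_t\mathsf SU_t^\top$. The left side is linear in $\mathsf S$, so averaging over $t$ replaces it by $T$. Optimizing over scalar multiples of $\phi$ gives
$$\Big(\int\operatorname{div}(T\phi)\,d\nu\Big)^2\le2d\int\phi^\top T\phi\,d\nu .$$
By the Riesz representation theorem there is $\ell\in L^2(\nu;\mathbb R^{2d})$ such that
$$\int\operatorname{div}v\,d\nu=-\int v\cdot\ell\,d\nu\quad(v\in C_c^\infty),\qquad\int\ell^\top T\ell\,d\nu\le2d. \tag{A.8}$$
The distributional gradient of $\nu$ is thus the finite measure $\ell\nu$. Hence $\nu$ has a density of bounded variation. This density lies in $W^{1,1}$, with logarithmic gradient $\ell$.

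*3. Completing the square.* Taking cutoffs of $v=z$ in (A.8) gives $\int z\cdot\ell\,d\nu=-2d$. Since $\nabla K=T^{-1}z$,
$$\frac12\int|T^{1/2}(\ell+\nabla K)|^2d\nu\le d-2d+\int K\,d\nu=\int K\,d\nu-d. \tag{A.9}$$
Here $\ell+\nabla K=\nabla\log(d\nu/d\nu_0)$. The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that $\mathrm{KL}(\nu\|\nu_0)$ is at most the left side of (A.9). Together with (A.7), this proves (3.1).

Property (G) implies $\mathbb E[q^\top\bar\Gamma^{-1}q]\to d$ by uniform integrability. That limit forces every limit law to equal $\nu_0$, which in turn implies (G). ∎

We will use the following consequence of Theorem 3.1 and (A.7):
$$\text{(G) holds if and only if every limit law satisfies }\int K\,d\nu=d. \tag{A.10}$$
For quadratic $F$ we have $H_s=H_0$. Lemma A.2 with $f_s=\chi(K)$ then verifies (A.10), as claimed in Section 2.

## B Proofs for the resonance thresholds

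### B.1 Passing to the normal form

Fix $M$ in (4.2), and put
$$\Psi_s(z)=\Psi(sz)/s,\qquad\mathcal N_s=H_0+\sum_{l=3}^Ms^{l-2}N_l.$$
The maps $\Psi_s$ are symplectic and tend to the identity in $C^\infty$ on compact sets. On such sets, $H_s\circ\Psi_s=\mathcal N_s+O(s^{M-1})$ in $C^1$.

Let $f_s\to f$ be as in Lemma A.2(ii). Apply that lemma to $f_s\circ\Psi_s^{-1}$, extended by zero. Symplectic maps preserve brackets, so
$$\epsilon^{-1}\,\mathbb E\big[\{f_s,\mathcal N_s\}\circ\Psi_s^{-1}(z)\big]+O(\rho_{M+1})\ \to\ -\int\mathcal Lf\,d\nu. \tag{B.1}$$

We also need two algebraic facts. First, for multi-indices $\alpha,\alpha'$,
$$\{\zeta^\alpha\bar\zeta^{\alpha'},c\cdot I\}=-\mathrm i\,c\cdot(\alpha-\alpha')\,\zeta^\alpha\bar\zeta^{\alpha'}. \tag{B.2}$$
Thus $N_l$ contains only monomials with $\alpha-\alpha'\in\Lambda$. It has zero bracket with $K$ exactly when none of these vectors is unbalanced.

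Second, by Kronecker's theorem the closure of $(U_t)$ is the torus generated by the Hamiltonians $c\cdot I$ with $c\perp\Lambda$. Invariant functions therefore have zero bracket with inert polynomials.

### B.2 Proof of Theorem 4.2

For (i), use (B.1) with $f_s=\chi(K)$. Take $M=r-1$ if $r$ is finite, and otherwise take $M$ with $\rho_{M+1}\to0$. All terms of $\mathcal N_s$ are inert, so the bracket vanishes. Lemma A.2(iii) and (A.10) give (G).

For the other parts, pass to a subsequence with $\rho_r\to\rho\in(0,\infty]$. Take $M=r$ and a fixed invariant $f\in C_c^\infty$. Then $\{f,\mathcal N_s\}=s^{r-2}\{f,N_r\}$ and $\rho_{r+1}=s\rho_r$. Thus (B.1) becomes
$$\rho_r\Big(\int\{f,N_r\}\,d\nu+o(1)\Big)\to-\int\mathcal Lf\,d\nu.$$
It follows that
$$\int\big(\mathcal Lf+\rho\{f,N_r\}\big)d\nu=0\quad\text{if }\rho<\infty,\qquad\int\{f,N_r\}\,d\nu=0\quad\text{if }\rho=\infty. \tag{B.3}$$
Both operators commute with $U_t$, and $\nu$ is preserved by $U_t$. Averaging $f$ over the closure of $(U_t)$ therefore extends (B.3) to all $f\in C_c^\infty$.

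Suppose $\nu=\nu_0$. In either case (B.3) gives $\int\{f,N_r\}e^{-K}dz=0$ for all $f$. Integration by parts gives $\{K,N_r\}\equiv0$, contrary to the hypothesis. Hence $\nu\ne\nu_0$, and Theorem 3.1 proves (ii).

The diffusion (4.3) has generator $\mathcal L+\rho\{\cdot,N_r\}$, which maps $H_0$ to $\omega\cdot\tau-H_0$. It is therefore nonexplosive. It is elliptic with locally Lipschitz drift, so its martingale problem is well posed and it has at most one invariant law. Echeverría's theorem (Ethier and Kurtz, 1986, Theorem 4.9.17) states that a probability law annihilating such a generator on $C_c^\infty$ is invariant. Thus (B.3) identifies every limit law with the invariant law of (4.3).

Suppose this law were Gaussian. It has a density and is centered by Lemma A.2(i), so its density would be proportional to $e^{-W}$ for a quadratic form $W$. The stationary equation would read
$$e^W\mathcal L^*e^{-W}+\rho\{W,N_r\}=0.$$
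The first term is a polynomial of degree at most two, and the second is homogeneous of degree $r\ge3$. Both must vanish. Vanishing of the first gives $\nu=\nu_0$, which was excluded above. ∎

### B.3 Proof of Theorem 4.1

A monomial with $\alpha-\alpha'=k$ has degree in $\{|k|_1,|k|_1+2,\ldots\}$. The order of $k$ is the least such degree that is at least three. By (B.2), $\{N_l,K\}=0$ for $3\le l<m$.

For (i), take $M=m-1$ if $m$ is finite, and otherwise take $M$ with $\rho_{M+1}\to0$. With $f_s=\chi(K)$, (B.1) gives $\int\mathcal L[\chi(K)]\,d\nu=0$. Now apply Lemma A.2(iii) and (A.10).

For (ii), let $k$ be unbalanced of order $m$. Put $P(\theta)=\prod_i\theta_i^{|k_i|}$, multiplied by $\theta_1^2$ if $|k|_1=2$. Let $\chi$ be a compactly supported smooth cutoff equal to one near $0$, and set
$$F(\theta)=\tfrac12\theta^\top A\theta+b\,\chi(\theta)P(\theta).$$
For small $b\ne0$ this loss is strongly convex with Lipschitz gradient. Its terms $N_l$ vanish for $l<m$, and $N_m$ is the time average of $bP\circ U_t$.

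Since $q_i=(\zeta_i+\bar\zeta_i)/\sqrt{2\omega_i}$, the expansion of $P(q)$ contains a monomial with $\alpha-\alpha'=k$ and positive coefficient. This monomial survives averaging. Hence $r=m$ and $\{N_m,K\}\not\equiv0$, and Theorem 4.2(ii) applies. ∎

### B.4 Proof of Theorem 4.3

Write $N=N_r$ and choose $M\ge r$ with $\rho_{M+1}\to0$. On $\{I\in(0,\infty)^d\}$ use action–angle coordinates $(I,\varphi)$. Up to inert terms, $\mathcal N_s$ equals $s^{r-2}\mathcal H_s$, where
$$\mathcal H_s=N(I)+\sum_{l=1}^{M-r}s^lN_{r+l}.$$
The coefficient of $s^l$ is a trigonometric polynomial in $\varphi$. Its harmonics $k$ lie in $\Lambda$ and satisfy $|k|_1\le lM$.

Consider the finitely many hyperplanes attached by Definition 4.1 to resonances with $|k|_1\le M^2$. Let $\Sigma$ be the union of their pairwise intersections. We first show that
$$\int\mathcal L[f(I)]\,d\nu=0\qquad\text{for all }f\in C_c^\infty\big((0,\infty)^d\setminus\Sigma\big). \tag{B.4}$$
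By a partition of unity, we may assume that $f$ is supported in a small ball $O$ whose closure lies in the open orthant and meets at most one of the hyperplanes. If there is such a hyperplane, call it $E$. It belongs to a single resonance direction, with primitive integer vector $k_0\notin E$. If there is none, put $k_0=0$.

*1. Removing the other harmonics.* On $O$, the divisor $k\cdot\nabla N$ is nonzero for every $k\in\Lambda\setminus\mathbb Zk_0$ with $|k|_1\le M^2$. Proceed successively for $l=1,\ldots,M-r$. Let $R_l$ be the part of the current coefficient of $s^l$ whose harmonics lie outside $\mathbb Zk_0$. Solve $\{N,W_l\}=-R_l$ by dividing each harmonic by its divisor, and compose with the time-$s^l$ flow of $W_l$.

This removes $R_l$ and leaves lower orders unchanged. Brackets add both orders and harmonics. The coefficient of each power $s^j$ therefore still has harmonics in $\Lambda$ of length at most $jM$.

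We obtain symplectic maps $\Xi_s$ that commute with $U_t$, tend to the identity, and satisfy
$$\mathcal H_s\circ\Xi_s=\widetilde{\mathcal H}_s(I,k_0\cdot\varphi)+O(s^{M-r+1}),\qquad\widetilde{\mathcal H}_s\to N.$$
All these estimates hold in $C^\infty$ on compact subsets of $O\times\mathbb T^d$.

*2. Functions that are flat across the resonance.* If $k_0=0$, set $f_s=f$. Otherwise suppose for now that $k_0\cdot\nabla f=0$ in a neighborhood of $E$. Away from $E$ we have $k_0\cdot\nabla N\ne0$. There the implicit function theorem gives $t_s(I,\varphi)\to0$ with
$$N(I+t_sk_0)=\widetilde{\mathcal H}_s(I,k_0\cdot\varphi).$$
Set $f_s=f(I+t_sk_0)$ away from $E$, and $f_s=f$ near $E$. For small $s$ the two definitions agree on their overlap, and $f_s\to f$ in $C^\infty$.

Locally, $f_s$ is a function of $\widetilde{\mathcal H}_s$ and of the quantities $c\cdot I$ with $c\perp k_0$. Hence $\{f_s,\widetilde{\mathcal H}_s\}=0$. The function $f_s\circ\Xi_s^{-1}$ is invariant, so it commutes with the inert terms. It follows that
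$$\{f_s\circ\Xi_s^{-1},\mathcal N_s\}=O(s^{M-1}).$$
Now (B.1) gives (B.4) for this $f$.

*3. Removing the flatness condition.* Let $k_0\ne0$ and let $f\in C_c^\infty(O)$ be arbitrary. Write $I=I'+tk_0$ with $I'\in E$. Choose a smooth $\psi$ that vanishes near $0$ and satisfies $\psi(t)=t$ for $|t|\ge1$. For large $n$, Step 2 applies to
$$f^{(n)}(I)=f\big(I'+n^{-1}\psi(nt)k_0\big).$$
The gradients of these functions are uniformly bounded and converge to $\nabla f$ off $E$. By (A.8),
$$\int\mathcal Lf^{(n)}d\nu=-\frac12\int\nabla_zf^{(n)}\cdot(T\ell+z)\,d\nu.$$
Since $\nu$ has a density, dominated convergence proves (B.4).

*4. Removing the remaining set.* Let $\bar\nu$ be the average of $\nu$ over all rotations of the $d$ planes, and let $u=d\bar\nu/d\nu_0$. The set
$$\Omega=\{z:I\in(0,\infty)^d\setminus\Sigma\}$$
is open, connected and of full measure. Since $\mathcal L$ commutes with these rotations, (B.4) gives $\int u\,\mathcal Lf\,d\nu_0=0$ for all $f\in C_c^\infty(\Omega)$. By symmetry of $\mathcal L$ and elliptic regularity, $u$ is smooth on $\Omega$ and $\mathcal Lu=0$ there.

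Let $\phi$ be Lipschitz with compact support in $\Omega$. Testing the equation against $\phi^2/(1+u)$ and using Cauchy–Schwarz gives
$$\int\phi^2\,|T^{1/2}\nabla\log(1+u)|^2d\nu_0\le4\int|T^{1/2}\nabla\phi|^2d\nu_0. \tag{B.5}$$

Let $\chi_n(t)$ equal $0$ for $t\le n^{-2}$, equal $1$ for $t\ge n^{-1}$, and be linear in $\log t$ in between. Take $\phi$ to be the product of three kinds of factors: the functions $\chi_n(|z_i|)$, the functions $\chi_n(\operatorname{dist}(I,\Sigma'))$ for the codimension-two subspaces $\Sigma'$ that form $\Sigma$, and a cutoff at $|z|\asymp n$.

Under $\nu_0$ the $z_i$ are planar Gaussians and the $I_i$ are independent exponentials. Each logarithmic factor therefore has Dirichlet energy $O(1/\log n)$, and the right side of (B.5) tends to zero. Thus $u$ is constant on $\Omega$, and $\bar\nu=\nu_0$. In particular $\int K\,d\nu=d$, and (A.10) gives (G). ∎

### B.5 Proof of Corollary 4.1

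The first assertion is Theorem 4.2(ii). If $r=\infty$ or $m=\infty$, use Theorem 4.2(i) or Theorem 4.1(i).

In the remaining case, $\Lambda=\mathbb Zk$ with $k$ unbalanced, $r<\infty$, and $\{N_r,K\}=0$. Every nonzero multiple of $k$ is unbalanced, so (B.2) shows that $N_r$ depends only on the actions. It is not inert, so $k\cdot\nabla N_r$ is a nonzero homogeneous polynomial in two variables. Its zeros in the open quadrant lie on finitely many lines through the origin. None of these lines contains $k$, because $k_1k_2<0$. Thus $N_r$ twists, and Theorem 4.3 applies. ∎

## C Proofs for nonpolynomial schedules

### C.1 A gap independent of the order

**Lemma C.1.** Let $d=2$ and $S_{11}\ne S_{22}$, and let $\mathcal Q$ be a compact set of positive definite diagonal matrices. There is $c_0>0$ with the following property. Suppose that $A\in\mathcal Q$ has a primitive resonance $k$ with $|k|_1\ge3$, and that near $0$
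$$F(\theta)=\tfrac12\theta^\top A\theta+bP_k(\theta),\qquad P_k=\theta_1^{|k_1|}\theta_2^{|k_2|},\qquad b\ne0.$$
Then along every high-momentum sequence with $\rho_{|k|_1}\to\infty$,
$$\liminf\mathbb E[q^\top\bar\Gamma^{-1}q]\ge2+c_0.$$

*Proof.* All constants below depend only on $\mathcal Q$ and $S$. Here $r=|k|_1$. Since $k$ is primitive, $N_r$ is a nonzero multiple of $R=\operatorname{Re}w$, where $w=\zeta_1^{|k_1|}\bar\zeta_2^{|k_2|}$.

Let $\nu$ be a limit law. By (B.3) and (A.8), $X_R\cdot\ell=0$ holds $\nu$-almost everywhere. Therefore
$$|\{K,R\}|\le|\nabla R|\,|\ell+\nabla K|.$$
By (B.2) and $k\cdot\omega=0$,
$$|\{K,R\}|=2|k_1|\omega_1\,|S_{11}^{-1}-S_{22}^{-1}|\,|\operatorname{Im}w|\ge c_1|k|_1|\operatorname{Im}w|.$$
Consider the set
$$\mathcal E=\{I_1,I_2\ge1,\ |\operatorname{Im}w|\ge|w|/2\}.$$
On this set $|\nabla R|\le c_2|k|_1|w|$. Thus $|\ell+\nabla K|\ge c_1/(2c_2)$ holds $\nu$-almost everywhere on $\mathcal E$.

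Put $D=\int K\,d\nu-2$. Inequality (A.9) gives $D\ge c_3\nu(\mathcal E)$. By (3.1) and Pinsker's inequality,
$$\nu(\mathcal E)\ge\nu_0(\mathcal E)-\sqrt{D/2}=\tfrac23e^{-1/\tau_1-1/\tau_2}-\sqrt{D/2}.$$
These two bounds force $D\ge c_0$. The claim follows from (A.7). ∎

### C.2 Proof of Theorem 5.1

It suffices to treat $d=2$. In higher dimension, add a quadratic in the remaining variables, so that the first two coordinates evolve autonomously.

All losses below have Hessians between fixed positive bounds. At a fixed tuning with small $\eta$, the invariant law is unique. It depends weakly continuously on $G$ in the uniform norm, because Lemma A.1 gives tightness and each limit point is invariant. Strict lower bounds on second moments therefore persist under sufficiently small $C^1$ changes of the loss.

Fix a compact neighborhood $\mathcal Q$ of $A$ among the positive definite diagonal matrices, where $A$ is arbitrary in part (ii). Fix a cutoff $\chi$ as in Appendix B.3. We construct smooth losses $F_j$ that equal $\frac12\theta^\top A_j\theta$ near $0$, starting from a quadratic. Here $A_j$ lies in the interior of $\mathcal Q$ and has a primitive resonance $k^{(j)}$ with $|k^{(j)}|_1\ge j+2$. Such matrices are dense. Write $P_j=P_{k^{(j)}}$, and let $\bar\Gamma_j$ be the matrix $\bar\Gamma$ for $A_j$.

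Given $F_j$, put $F_j'=F_j+b_j\chi P_j$ with $b_j\ne0$ small. By Lemma C.1 there is a tuning with $\eta,\epsilon\le1/j$ at which the invariant law for $F_j'$ satisfies
$$\mathbb E[q^\top\bar\Gamma_j^{-1}q]>2+c_0/2. \tag{C.1}$$
Choose $\sigma_j>0$ so that (C.1) persists under $C^1$ changes of size at most $\sigma_j$. Then define
$$F_{j+1}=F_j'-b_j\chi(\theta/t_j)P_j(\theta)+\tfrac12\chi(\theta/t_j')\,\theta^\top(A_{j+1}-A_j)\theta.$$
This loss equals $\frac12\theta^\top A_{j+1}\theta$ near $0$. Since $P_j$ has degree at least $j+2$, the two terms containing $b_j$ can be made arbitrarily small in $C^{j+1}$ by the choices of $b_j$ and $t_j$. The last term is handled differently in the two parts.

For (i), fix in advance a sequence $A_j\to A$ with $\sum_j|A_{j+1}-A_j|$ small. The last term is $O(|A_{j+1}-A_j|)$ in $C^2$, uniformly in $t_j'\le1$. It tends to zero in $C^1$ as $t_j'\to0$.

For (ii), take $t_j'=1$ and choose $A_{j+1}$ at step $j$, as close to $A_j$ as needed. The last term is then arbitrarily small in $C^{j+1}$. The frequency ratios are rationals with unbounded denominators, and we make them converge fast enough that their limit is irrational.

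In both cases we arrange that the changes made after $F_j'$ have total $C^1$ norm at most $\sigma_j$, and that all changes have small total $C^2$ norm. The limit $F$ is strongly convex with Lipschitz gradient, and its Hessian at $0$ is $\lim_jA_j$. It is $C^2$ in case (i). In case (ii) it is $C^\infty$ and has $\Lambda=\{0\}$.

The loss $F$ satisfies (C.1) at the $j$th tuning for every $j$. Since $\bar\Gamma_j\to\bar\Gamma$ and $\mathbb E|q|^2$ is bounded, we get $\liminf\mathbb E[q^\top\bar\Gamma^{-1}q]>2$. By Theorem 3.1, (G) fails along this sequence. ∎
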